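# Efficient robust regression for nonrandomly distributed data: the exact cost of a pilot sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang and Xu (2023) showed that, in fixed dimension $p$, a pilot sample of size $n\gg\sqrt N$ and one round of gradients reproduce the limit law of the global modal regression estimator, however the $N$ records are stored. We improve this theorem and prove a matching lower bound. The errors are independent of the covariates, have a smoothed mode at zero, and have an unknown density with finite Fisher information $I$. Our estimator also takes one $p$-vector from each worker, but its variance is smaller, and for slopes it equals the Cramér–Rao bound. For sub-Gaussian covariates, asymptotic normality holds when $n\gg\sqrt{pN}$ and $p=O(N^{1/3})$. The lower bound covers every one-round protocol in which each worker sends between $8p\log_2N$ and $o(p^2)$ bits. For smooth error densities, regular designs, $\log N\ll p\le N^{1/30}$, $n\asymp\sqrt{pN}$ and a diverging number of workers, the minimax truncated squared error is $(p/N+p^2/n^2)/I$ to first order, and our estimator attains it.

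**Keywords** Distributed data · Adaptive estimation · Modal regression · Minimax risk

## 1 Introduction

Large data sets are usually held by many worker machines, which exchange short messages with a master. The two standard ways to fit a model in such a system are to average local estimates (Zhang et al., 2013) and to correct a preliminary estimate with gradients from the workers (Jordan et al., 2019). Both rely on each machine holding a representative sample, which fails when records are stored by time, place or value.

A random pilot sample removes this difficulty. Wang et al. (2020) used one for generalized linear models, Pan et al. (2022) for quantile regression, and Chao et al. (2025) for surrogate losses in diverging dimension. Li, Wang and Xu (2023) combined it with the modal regression (MR) loss of Yao et al. (2012). Their main theorem states that, if $p$ is fixed and $n/\sqrt N\to\infty$, one round of gradients gives the limit law of the global MR estimator.

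That theorem leaves two questions open. *First*, can the same messages give a smaller variance? The global MR estimator is itself inefficient (Remark 1). *Second*, does the condition on the pilot size come from the method or from the problem?

Earlier work bears on both questions. With pooled data, adaptation to an unknown error density is classical (Stone, 1975; Bickel, 1982). With randomly stored data and the Huber loss, Luo et al. (2022) bounded the error after one gradient round by the order $\sqrt{p/N}+p/n$. This is an upper bound for one method, without its constant. The communication lower bounds of Duchi et al. (2014), Braverman et al. (2016) and Barnes et al. (2020) concern machines that sample from the model, and they do not rule out efficiency with gradient-sized messages here. The quadratic lower bound of Li, Lin and Woodruff (2023) concerns worst-case matrices shared additively among machines.

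In this article we answer both questions. Theorem 1 gives a distributed adaptive pilot estimator that uses one $p$-vector per worker, allows $p$ to grow, and improves on the variance of the global MR estimator. It needs finite Fisher information, but no moments or symmetry of the errors. Theorem 2 is a lower bound for all one-round protocols with $o(p^2)$ bits per worker. For smooth error densities, $p\to\infty$, $p\le N^{1/30}$ and at least four workers, it shows that efficiency requires $n\gg\sqrt{pN}$. When the number of workers diverges and a gradient fits in a message, the two bounds agree at $n\asymp\sqrt{pN}$, including the constant. To our knowledge, neither the necessity of this pilot size nor the exact risk was known.

Section 2 presents the method and the theorems, Section 3 gives examples, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Distributed adaptive pilot regression

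### 2.1 Problem setup

The records $(X_i,Y_i)$, $i\le N$, are i.i.d. from
$$Y=X^T\beta_0+\epsilon,\qquad X\in R^p,$$
with $\epsilon$ independent of $X$. Worker $k\le K$ holds the records indexed by $S_k$. The partition $S_1,\dots,S_K$ is arbitrary and may depend on all the data. The pilot $\mathcal P$ is a uniformly random set of $n$ indices, independent of the data and the partition.

Write $\mu=EX$, $\Sigma=EXX^T$ and $\|u\|_\Sigma^2=u^T\Sigma u$. Dots denote derivatives. For a kernel density $\phi$ and a fixed $h>0$, let $\phi_h=h^{-1}\phi(\cdot/h)$. The MR estimator maximizes $\sum_i\phi_h(Y_i-X_i^T\beta)$. Its asymptotic covariance is $\xi(h)\Sigma^{-1}$, where $\xi(h)=E\dot\phi_h^2(\epsilon)/\{E\ddot\phi_h(\epsilon)\}^2$.

Let $f$ be the error density, and put
$$s=-\dot f/f,\qquad I=Es^2(\epsilon),\qquad \chi_0=\frac{E\ddot\phi_h(\epsilon)}{E\dot\phi_h^2(\epsilon)}\,\dot\phi_h,\qquad J=\frac1{\xi(h)}.$$
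Our target score and its covariance are
$$U_0(x,e)=(x-\mu)s(e)+\mu\chi_0(e),\qquad D=I(\Sigma-\mu\mu^T)+J\mu\mu^T .$$

### 2.2 Pilot sample score function

Choose a slowly growing integer $\ell$. Split $\mathcal P$ at random into blocks $\mathcal P_1,\mathcal P_2,\mathcal P_3$ of size $m=\lceil n/\ell\rceil$ and a remaining block $\mathcal P_4$. Let $\hat E_j$ denote the average over $\mathcal P_j$, and let $r(b)=Y-X^Tb$.

First, let $b_0$ maximize $\hat E_1\phi_h(r(b))$ to within $1/m$. On $\mathcal P_2$, form the recentred residuals
$$\hat e=r(b_0)-\hat c,\qquad \hat c=\hat E_2\dot\phi_h(r(b_0))\big/\hat E_2\ddot\phi_h(r(b_0)).$$
Let $g_1,g_2,\dots$ list the functions $(1+q)^{-3}\sin(q\,\cdot)$ and $(1+q)^{-3}\cos(q\,\cdot)$ for rational $q>0$. Among the functions $g=\sum_{j\le\ell}a_jg_j$ with $\sum_j|a_j|\le\ell$, let $\hat g$ minimize
$$\hat E_2g^2(\hat e)-\{\hat E_2g(\hat e)\}^2-2\hat E_2\dot g(\hat e).\tag{1}$$
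This is the score matching criterion of Cox (1985); see also Beran (1974) and Feng et al. (2024). Set
$$\psi=\hat g-\hat E_2\hat g(\hat e),\qquad \chi=\frac{\hat E_2\ddot\phi_h(\hat e)}{\hat E_2\dot\phi_h^2(\hat e)}\dot\phi_h,\qquad \hat I=\hat E_2\dot\psi(\hat e),\qquad \hat J=\hat E_2\dot\chi(\hat e).$$
With $\hat\mu=\hat E_4X$ and $\hat\Sigma=\hat E_4XX^T$, define
$$U(x,e)=(x-\hat\mu)\psi(e)+\hat\mu\chi(e),\qquad \hat D=\hat I(\hat\Sigma-\hat\mu\hat\mu^T)+\hat J\hat\mu\hat\mu^T,$$
$$R(x,e,t)=U(x,e+t)-U(x,e)-t\,\partial_eU(x,e).$$

### 2.3 Algorithm and asymptotic properties

**Algorithm 1**

1. The master computes $b_1=b_0+\hat D^{-1}\hat E_4U(X,r(b_0))$ and broadcasts $b_1$ and $U$, which takes $O(p+\ell)$ numbers.
2. Worker $k$ returns the $p$-vector $\sum_{i\in S_k\setminus\mathcal P}U(X_i,Y_i-X_i^Tb_1)$. Let $\bar U$ be the sum of the replies divided by $N-n$.
3. The master sets $b_2=b_1+\hat D^{-1}\bar U$ and outputs
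$$\tilde\beta=b_2-\hat D^{-1}\hat E_3R\big(X,\,r(b_2),\,X^T(b_2-b_1)\big).$$

The last step applies the surrogate idea of Jordan et al. (2019) to the nonlinear part of the score only.

In the following conditions $f$, $\phi$, $h$ and $\kappa$ do not depend on $N$.

(A1) $\Sigma$ is nonsingular. Either (i) $p$ and the law of $X$ are fixed and $E\|X\|^6<\infty$, or (ii) $E\exp\{(u^TX)^2/\kappa^2\}\le2$ whenever $\|u\|_\Sigma=1$.

(A2) $\phi$ has four bounded derivatives and $\dot\phi$ is integrable. The function $t\mapsto E\phi_h(\epsilon-t)$ has its only global maximum at $0$, and $E\ddot\phi_h(\epsilon)<0$.

(A3) $f$ is absolutely continuous and $I<\infty$.

Condition (A2) says that the MR objective identifies $\beta_0$. It implies the condition $E\dot\phi_h(\epsilon)=0$ of Li, Wang and Xu (2023).

**Theorem 1** *Assume (A1)–(A3), $n=o(N)$ and $\omega:=\min(n/p,\ p+n^2/N)\to\infty$. Let $\ell\to\infty$ with $\ell=O(\log\omega)$. For any number of workers and any storage, the following hold.*

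*(a)* $\displaystyle\Big\|\tilde\beta-\beta_0-\frac1N\sum_{i=1}^ND^{-1}U_0(X_i,\epsilon_i)\Big\|_\Sigma=o_p\big(\sqrt{p/N}\big)+O_p(p/n)$.

*(b) If $n^2/(pN)\to\infty$, $p=O(N^{1/3})$ and $\ell=O(\log\{n^2/(pN)\})$, then for any deterministic nonzero vectors $a$,*
$$\sqrt N\,a^T(\tilde\beta-\beta_0)\big/(a^TD^{-1}a)^{1/2}\to_dN(0,1).$$

*(c) If $p\to\infty$ and $k_p=E(X^T\Sigma^{-1}X)^2$, then for every $\Lambda>0$,*
$$\limsup_{N\to\infty}E\min\Big\{\frac{I\|\tilde\beta-\beta_0\|_\Sigma^2}{p/N+k_p/n^2},\ \Lambda\Big\}\le1 .$$

**Remark 1** For fixed $p$, part (b) uses the same pilot size as Li, Wang and Xu (2023) and replaces $\xi(h)\Sigma^{-1}$ by $D^{-1}$. We have $D-J\Sigma=(I-J)\mathrm{Cov}(X)$, and $I>J$ always. Indeed, $E\ddot\phi_h=E\dot\phi_hs$ gives $J\le I$ by the Cauchy–Schwarz inequality. Equality would make $\log f$ an affine function of $\phi_h$ on each component of $\{f>0\}$. Then $f$ would be bounded away from zero on that component, which is impossible for a continuous density.

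If $a^T\Sigma^{-1}\mu=0$, the Sherman–Morrison formula gives $a^TD^{-1}a=a^T\Sigma^{-1}a/I$, the Cramér–Rao bound for known $f$. This covers all slopes in a model with an intercept, and every $a$ when $\mu=0$.

**Remark 2** The proof uses $\psi$ and $\chi$ only through Lemma 2, so it also covers two variants. If $f$ is symmetric, use only sines and take $\psi=\chi=\hat g$. The theorem then holds with $U_0=xs(e)$ and $D=I\Sigma$. If (A3) is dropped, take $\psi=\chi$. The theorem then holds with $(s,I)$ replaced by $(\chi_0,J)$, which extends the MR limit law to growing $p$.

### 2.4 Optimality

A *one-round protocol with $B$ bits* works as follows. The pilot records, and the workers they came from, are revealed to all machines. Each worker then sends a $B$-bit function of its own records and the pilot. The master computes $\hat\beta$ from these messages and the pilot. Shared and private randomness are allowed, and the protocol may know $f$.

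Call a design *regular* if it satisfies (A1)(ii) with $\kappa=4$, the eigenvalues of $\Sigma$ lie in $[1/2,2]$, and $\mathrm{Var}(X^T\Sigma^{-1}X)\le2p$. Centred normal designs with such eigenvalues are regular. Define
$$\mathcal R_N(\Lambda)=\inf_{\text{protocols}}\ \sup\ E\min\Big\{\frac{NI}p\|\hat\beta-\beta_0\|_\Sigma^2,\ \Lambda\Big\},$$
where the supremum is over $\beta_0$, regular designs and storage rules. The value $1$ corresponds to the Cramér–Rao bound.

**Theorem 2** *Suppose $f>0$ and $\log f$ has bounded second and third derivatives. Let $p\to\infty$, $p\le N^{1/30}$, $B=o(p^2)$ and $pN/n^2\to\tau\in(0,\infty]$.*

*(a) If $K\ge K_0$ for a fixed integer $K_0\ge4$, then*
$$\lim_{\Lambda\to\infty}\liminf_{N\to\infty}\mathcal R_N(\Lambda)\ge1+\frac{K_0-3}{K_0-2}\,\tau .$$

*(b) If also (A2) holds, $\tau<\infty$, $K\to\infty$, $K\le N$ and $B\ge8p\log_2N$, then*
$$\lim_{\Lambda\to\infty}\liminf_{N\to\infty}\mathcal R_N(\Lambda)=\lim_{\Lambda\to\infty}\limsup_{N\to\infty}\mathcal R_N(\Lambda)=1+\tau .$$
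*Algorithm 1 with rounded replies attains this value without knowing $f$.*

**Remark 3** The restriction $B=o(p^2)$ cannot be relaxed by more than a factor of order $\log N$. For normal errors, the workers can send their normal equations in $O(p^2\log N)$ bits, and no pilot is needed.

## 3 Examples

We compare the methods analytically, using the normal kernel. If $\epsilon$ has a positive characteristic function, Fourier inversion shows that (A2) holds for every $h$.

**Example 1** The normal, $t(3)$ and Cauchy laws studied by Li, Wang and Xu (2023) satisfy the conditions on $f$ in both theorems, with $1/I=1$, $3/2$ and $2$. For each, in the setting of Theorem 2(b), a pilot of size $\sqrt{pN}$ gives exactly twice the Cramér–Rao risk.

**Example 2** The gain over MR can be arbitrarily large, even with the best bandwidth. Let $f(y)\propto\exp(-y^2/2+\cos ky)$ with $k$ large. Its characteristic function is positive, and $f$ is within constant factors of the normal density. Hence $I=E(\epsilon+k\sin k\epsilon)^2\ge ck^2$.

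For $h\le1$ we have $E\dot\phi_h^2\ge ch^{-3}$ and $|E\ddot\phi_h|=|\int\phi_h\ddot f|\le C\min(h^{-2},k^2)$, so $J\le Ck$. For $h\ge1$ we have $E\dot\phi_h^2\ge ch^{-6}$ and $|E\ddot\phi_h|\le Ch^{-3}$, so $J\le C$. The variance ratio $I\inf_h\xi(h)$ is therefore at least $ck$.

## 4 Summary and discussions

One vector from each worker is enough to adapt to an unknown error law under arbitrary storage. In the setting of Theorem 2(b), the pilot adds exactly $p^2/(In^2)$ to the risk, and no choice of subquadratic messages reduces this term.

Some cases remain open. The exponent $1/30$ comes from our approximations and is not optimized. The lower bound needs $p\to\infty$, and it uses a storage rule that depends on the responses and fills only $K_0$ workers. We have not determined the exact constant for a bounded number of workers or for several rounds.

## Appendix

The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $c,C$ are positive constants. The standard Gaussian and empirical process inequalities used below can be found in Boucheron et al. (2013).

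### A.1 Proof of Theorem 1

The procedure is equivariant under linear maps of $X$, so take $\Sigma=\mathrm{Id}$. Then
$$\|\mu\|\le1,\qquad E|u^TX|^6\le C\|u\|^6,\qquad\|\hat\mu-\mu\|+\|\hat\Sigma-\mathrm{Id}\|=O_p(\sqrt{p/n}).\tag{2}$$
Under (A1)(ii), the bound on $\hat\Sigma$ is Theorem 5.39 of Vershynin (2012). Write $O^*(x)$ for a quantity of norm $O_p(\ell^Cx)$, and put $\Delta=n^{-1/2}+p/n$. Every power of $\ell$ is smaller in order than every positive power of $\omega$.

**Lemma 1** $\delta_0:=\beta_0-b_0=O_p(\sqrt{p/m})$.

*Proof* The kernel vanishes at infinity, so (A2) gives $E\phi_h(\epsilon)-E\phi_h(\epsilon-t)\ge c\min(t^2,1)$. By the Paley–Zygmund inequality, $P(|X^Tu|\ge\|u\|/2)\ge c$. The population objective at $\beta_0+u$ is thus below its maximum by at least $c\min(\|u\|^2,1)$.

Let $Z(u)=(\hat E_1-E)\{\phi_h(\epsilon-X^Tu)-\phi_h(\epsilon)\}$. We have $\phi_h(e)=\int\dot\phi_h(t)1\{e>t\}dt$, and half-spaces in $R^{p+1}$ have VC dimension $p+2$. Hence $E\sup_u|Z(u)|\le C\sqrt{p/m}$, which proves consistency. Symmetrization and contraction give $E\sup_{\|u\|\le2x}|Z(u)|\le Cx\sqrt{p/m}$. Thus $P(x<\|\delta_0\|\le2x)\le C\sqrt{p/m}/x$ for $C\sqrt{p/m}\le x\le1$. Sum over dyadic $x$. □

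In the next lemma, expectations are over a fresh error.

**Lemma 2** *The functions $\psi,\chi$ and their first three derivatives are uniformly $O^*(1)$, and $E\chi=0$. Moreover,*
$$|E\psi|+|E\dot\psi-\hat I|+|E\dot\chi-\hat J|=O^*(\Delta),$$
$$E(\psi-s)^2+E(\chi-\chi_0)^2+|\hat I-I|+|\hat J-J|=o_p(1).$$

*Proof* Put $t=X^T\delta_0$ and $\bar t=\mu^T\delta_0$. If $g,\dot g,\ddot g$ are bounded by a constant, then for every real $x$,
$$\hat E_2g(\epsilon+t-x)=\hat E_2g(\epsilon)+\hat E_2\{\dot g(\epsilon)(t-\bar t)\}+(\bar t-x)\hat E_2\dot g(\epsilon)+O(\hat E_2t^2+x^2).$$
Given $\mathcal P_1$, the first two terms have means $Eg$ and $0$, and variances $O((1+\|\delta_0\|^2)/m)$. Taking $x=0$ and $g=\dot\phi_h,\ddot\phi_h$ gives $\hat c=\bar t+O^*(\Delta)$. Taking $x=\hat c$ then gives
$$\hat E_2g(\hat e)=Eg+O^*(\Delta).$$
By a union bound this holds simultaneously for $\ddot\phi_h$, $\dot\phi_h^2$ and the $O(\ell^2)$ functions $g_j,\dot g_j,g_jg_k$. This proves the first display and the claims about $\chi$ and $\hat J$. The derivative bounds hold by construction.

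It also shows that (1) converges, uniformly over the admissible $g$, to
$$\mathrm{Var}\,g-2E\dot g=\mathrm{Var}(g-s)-I,$$
where we used $E\dot g=Egs$ and $Es=0$. The $g_j$ and the constants span a dense subspace of $L^2(f)$, by uniqueness of Fourier transforms. So $\mathrm{Var}(\hat g-s)=o_p(1)$. Hence $E(\psi-s)^2=o_p(1)$ and $E\dot\psi=E\psi s\to_pI$. □

By (2) and Lemma 2, $\|\hat D-D\|=o_p(1)$. The eigenvalues of $D$ lie in $[J,I]$.

*Step 1: the broadcast value.* Let $\mathcal F$ be generated by $\mathcal P_1$, $\mathcal P_2$ and the covariates in $\mathcal P_4$. Put $\eta=\hat D^{-1}\hat E_4U(X,\epsilon)$. Since $\hat E_4(X-\hat\mu)=0$ and $E\chi=0$,
$$E(\eta\mid\mathcal F)=0,\qquad \|n\,\mathrm{Cov}(\eta\mid\mathcal F)-D^{-1}\|=o_p(1).\tag{3}$$
Given $\mathcal F$, the vector $\hat E_4\{U(X,\epsilon+X^T\delta_0)-U(X,\epsilon)\}$ deviates from its mean by $O^*(\|\delta_0\|\sqrt{p/n})$. By Taylor's formula, that mean is
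$$\{E\dot\psi\,(\hat\Sigma-\hat\mu\hat\mu^T)+E\dot\chi\,\hat\mu\hat\mu^T\}\delta_0+O^*\big(\{\hat E_4(X^T\delta_0)^4\}^{1/2}\big)=\hat D\delta_0+O^*(p/n).$$
Therefore $\delta:=\beta_0-b_1=-\eta+O^*(p/n)$, and $\delta=O_p(\sqrt{p/n})$.

*Step 2: the replies.* The vector $\bar U$ does not depend on the storage. Given the pilot, it is an average of $N-n$ i.i.d. terms, with mean
$$(\mu-\hat\mu)E\psi+D_*\delta+\bar R.$$
Here $D_*=E\dot\psi\,(\mathrm{Id}-\hat\mu\mu^T)+E\dot\chi\,\hat\mu\mu^T$ and $\bar R=ER(X,\epsilon,X^T\delta)=O^*(p/n)$.

Let $\bar U_0$ be the average of $U_0(X_i,\epsilon_i)$ outside the pilot, and put
$$\nu=\hat D^{-1}\{\bar U-E(\bar U\mid\text{pilot})\}-D^{-1}\bar U_0 .$$
For unit vectors $a$, the conditional second moment of $a^T\{U(X,\epsilon+X^T\delta)-U_0(X,\epsilon)\}$ is $o_p(1)$ uniformly, by (2) and Lemma 2. So $\nu$ is conditionally centred, with covariance of norm $o_p(1/N)$.

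Next,
$$D_*-\hat D=\hat I(\mathrm{Id}-\hat\Sigma)+(\hat I-\hat J)\hat\mu(\hat\mu-\mu)^T+O^*(\Delta).$$
Write $\hat D^{-1}(D_*-\hat D)=H+H_1$ with $H=\hat I\hat D^{-1}(\mathrm{Id}-\hat\Sigma)$. Both matrices are $\mathcal F$-measurable, and
$$\|H\|=O_p(\sqrt{p/n}),\qquad\|H_1\|=O^*(\sqrt{p/n}),\qquad\|H_1\|_F=O^*(\sqrt p\,\Delta).$$
By (3), $H_1\eta=O^*(\Delta\sqrt{p/n})$. The same bound holds for $(\mu-\hat\mu)E\psi$ and for $(H+H_1)(\delta+\eta)$. Thus
$$b_2-\beta_0=D^{-1}\bar U_0-H\eta+\nu+\hat D^{-1}\bar R+O^*(\Delta\sqrt{p/n}).$$
In particular, $d:=\beta_0-b_2=O^*(\sqrt{p/N}+p/n)$.

*Step 3: the correction.* The block $\mathcal P_3$ is independent of everything used so far. The average in the last step of Algorithm 1 has conditional mean $ER(X,\epsilon+X^Td,X^T(\delta-d))$. By the sixth moment bound in (2), it deviates from this mean by $O^*((p/n)^{3/2})$.

For $g=\psi$ or $\chi$, the function $g(e+t)-g(e)-t\dot g(e)$ has derivative $O^*(t^2)$ in $e$ and $O^*(|t|)$ in $t$. By Hölder's inequality, the conditional mean therefore differs from $\bar R$ by $O^*(\|d\|\sqrt{p/n})$. We obtain
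$$\tilde\beta-\beta_0=D^{-1}\bar U_0-H\eta+\nu+O^*\Big(\frac{\sqrt p}n+\Big(\frac pn\Big)^{3/2}+\frac p{\sqrt{nN}}\Big).\tag{4}$$

*Step 4: conclusions.* Each of the three terms inside $O^*$ is at most $\omega^{-1/2}(\sqrt{p/N}+p/n)$, so the remainder is $o_p(\sqrt{p/N}+p/n)$. Also $\nu=o_p(\sqrt{p/N})$ and $H\eta=O_p(p/n)$, and $\bar U_0$ differs from the full average by $O_p(\sqrt{pn}/N)$. This proves (a).

For (b), take $\|a\|=1$ and put $\vartheta=n^2/(pN)$. Since $p^3=O(N)$, the remainder in (4) is $O^*(\vartheta^{-1/4}N^{-1/2})=o_p(N^{-1/2})$. By (3), $a^TH\eta=O_p(\sqrt p/n)=o_p(N^{-1/2})$. By Step 2, $a^T\nu=o_p(N^{-1/2})$. The variables $(a^TD^{-1}U_0)^2$ are uniformly integrable, by (2) and the independence of $X$ and $\epsilon$. Lindeberg's theorem gives (b).

For (c), note that $k_p\asymp p^2$ and that $D^{-1}-\mathrm{Id}/I$ is bounded and has rank at most one. Hence (3) gives
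$$E\big(\|D^{-1}\bar U_0-H\eta\|^2\mid\mathcal F\big)=\frac p{NI}+\frac{\|\hat\Sigma-\mathrm{Id}\|_F^2}{nI}+o_p\Big(\frac pN+\frac{p^2}{n^2}\Big).$$
We have $E\|\hat\Sigma-\mathrm{Id}\|_F^2\le k_p/(n-3m)$. Apply the conditional Jensen inequality to $\min(\cdot,\Lambda)$, and remove the $o_p$ terms by bounded convergence. □

### A.2 A lemma on short messages

The next lemma is a Gaussian version of the index problem of one-way communication (Kremer et al., 1999), with an exponentially small success probability.

**Lemma 3** *Let $G$ be a symmetric $p\times p$ matrix with zero diagonal and i.i.d. $N(0,1)$ entries above it. Let $z\sim N(0,\mathrm{Id})$, and let $G$, $z$ and a random element $\Xi$ be independent. Let $M=M(G,\Xi)$ take values in a set of size $2^B$, and let $e(M,z,\Xi)$ be a vector of norm at most one. For every $x>0$ there is $c>0$ such that, if $B\le cp^2$ and $p$ is large,*
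$$P\big(|e(M,z,\Xi)^TGz|>xp\big)\le\exp(-cp).$$

*Proof* Fix $\Xi$. It suffices to treat one sign. The event $\|G\|>3\sqrt p$ has probability at most $\exp(-cp)$. Let $q$ be the probability that $\|G\|\le3\sqrt p$ and $e^TGz>xp$.

Let $Z$ have $p$ independent copies $z_1,\dots,z_p$ of $z$ as columns, and let $\Omega_j$ have columns $e(j,z_i,\Xi)$. Then $\|\Omega_j\|_F\le\sqrt p$. Conditioning on $G$ and using Jensen's inequality,
$$q^p\le P\big(\|G\|\le3\sqrt p,\ \mathrm{tr}(\Omega_M^TGZ)>xp^2\big).$$
Let $Z'$ be the Frobenius projection of $Z$ on the matrices of operator norm at most $3\sqrt p$. This set has probability at least $1/2$. By Gaussian isoperimetry, $\|Z-Z'\|_F\le xp/6$ except with probability $\exp(-x^2p^2/72)$. When this bound holds and $\|G\|\le3\sqrt p$, replacing $Z$ by $Z'$ changes the trace by at most $xp^2/2$.

For fixed $j$ and $Z$, the variable $\mathrm{tr}(\Omega_j^TGZ')$ is centred normal with variance at most $2\|\Omega_jZ'^T\|_F^2\le18p^2$. A union bound over $j$ gives
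$$q^p\le\exp(-x^2p^2/72)+2^B\exp(-x^2p^2/144).\qquad\square$$

### A.3 Proof of Theorem 2

A protocol can ignore a random part of its pilot, so $\mathcal R_N$ is nonincreasing in $n$. We may therefore assume $\tau<\infty$, and also $B\ge1$. Put $r=\sqrt{p/N}\asymp p/n$ and $\lambda=p^{5/2}/\sqrt n$. Since $n\ge cp^{31/2}$,
$$n\lambda^3\to0,\qquad N\lambda^6\to0,\qquad p^{3/2}\lambda\to0.\tag{5}$$

The bound on the second derivative of $\log f$ gives $f(y-t)/f(y)\ge\exp\{ts(y)-Ct^2\}$. Integrating against $f$ shows that $s(\epsilon)$ is sub-Gaussian, so (A3) holds. With $s_2=\ddot f/(2f)$, Taylor's formula gives, for $|t|\le1$,
$$f(y-t)/f(y)=1+ts(y)+t^2s_2(y)+O(|t|^3e^{2|s(y)|}).\tag{6}$$

In the construction below, $\beta_0$ contains a matrix–vector product whose factors are spread over different workers. The part of the data that reveals the product is split between two further workers by an additive random mask, as in secret sharing.

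*Step 1: the prior.* Fix $L=K_0-2$, $\alpha\in(0,1/2)$ and $v>0$. Constants may depend on these and on $f,\tau$. Let $w_k=w=(1-2\alpha)/L$ for $k\le L$, and $w_{L+1}=w_{L+2}=\alpha$. Let $P_0$ be the product of the uniform law on $\{-1,1\}^p$ and $f$, with expectation $E_0$.

For symmetric $A$ with zero diagonal, define
$$u_A(x)=\sum_{i<j}A_{ij}x_ix_j,\qquad \mathbf c(x)=(x_ix_jx_l)_{i<j<l},\qquad T(A,\gamma)_{ijl}=A_{ij}\gamma_l+A_{il}\gamma_j+A_{jl}\gamma_i .$$
Since $x_i^2=1$,
$$u_A(x)\,x^T\gamma=x^TA\gamma+T(A,\gamma)^T\mathbf c(x),\qquad\|T(A,\gamma)\|\le2\|A\|_F\|\gamma\|.\tag{7}$$

Take the following variables independent:

- for $k\le L$, a vector $\theta_k$ of i.i.d. $N(0,v/n)$ entries, which lists the upper entries of such a matrix $A_k$ and a vector $\gamma_k\in R^p$;
- $\zeta\sim N(0,(v/N)\mathrm{Id})$ in $R^p$;
- a mask $W\sim N(0,\sigma^2\mathrm{Id})$ indexed by triples, with $\sigma=p^3/n$.

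Put $A=\sum_kA_k$, $\gamma=\sum_k\gamma_k$ and
$$\beta_0=\gamma-A\gamma+\zeta,\qquad V=W+T(A,\gamma).$$
Let $\mathcal G$ be the event that all $\|\theta_k\|\le p^{3/2}/\sqrt n$, $\|\zeta\|\le p/\sqrt N$ and $\|W\|\le\lambda^2$. Its probability tends to one. On $\mathcal G$, uniformly in $x$, the quantities $u_{A_k}$, $x^T\gamma_k$ and $W^T\mathbf c$ are $O(\lambda)$, while $x^TA\gamma$, $x^T\zeta$ and $T(A,\gamma)^T\mathbf c$ are $O(\lambda^2)$.

On $\mathcal G$, let $X$ have density $1+u_A$ relative to the uniform law. Then $\Sigma=\mathrm{Id}+A$ with $p\|A\|=o(1)$, and the design is regular for large $N$. The maximal risk is at least the average risk under the prior conditioned on $\mathcal G$.

*Step 2: the storage rule.* Define functions with $P_0$-mean zero by
$$h_k=\{u_{A_k}(x)+x^T(\gamma_k+\zeta/L)s(y)\}/w\quad(k\le L),$$
$$h_{L+1}=V^T\mathbf c(x)s(y)/\alpha,\qquad h_{L+2}=\{(x^T\gamma)^2s_2(y)-W^T\mathbf c(x)s(y)\}/\alpha .$$
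Let $\mathrm{cl}$ be a smooth 1-Lipschitz function bounded by $1/4$, with $\mathrm{cl}(t)=t$ for $|t|\le1/8$. For all parameter values,
$$q_k=1+\mathrm{cl}(h_k)-E_0\mathrm{cl}(h_k)$$
is a $P_0$-density with values in $[1/2,3/2]$. Since $|\mathrm{cl}(t)-t|\le C|t|^3$, on $\mathcal G$ we have $q_k=1+h_k+O(\lambda^3)$ in $L^2(P_0)$.

Put $q=\sum_kw_kq_k$. Store each record independently on worker $k$ with probability $w_kq_k/q$, and call $k$ its label. By (6) and (7), the true $P_0$-density of a record equals
$$\{1+u_A(x)\}\frac{f(y-x^T\beta_0)}{f(y)}=1+\sum_kw_kh_k+O(\lambda^3)=q+O(\lambda^3)\quad\text{in }L^2(P_0).$$
Hence the law of a labelled record is within squared Hellinger distance $O(\lambda^6)$ of the law that draws $k$ with probability $w_k$ and then draws the record from $q_k$. By (5), we may use the latter law for all $N$ records, and drop the conditioning on $\mathcal G$, at a cost of $o(1)$ in total variation. The truncated loss is bounded, so this changes the risk by $o(1)$. We may also use the Euclidean norm in the loss.

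*Step 3: the pilot.* Put $h_k^0=\{u_{A_k}+x^T\gamma_ks\}/w$ for $k\le L$, and $h_k^0=0$ otherwise. On $\mathcal G$, $q_k$ is within $O(\lambda^2)$ of $e^{h_k^0}/E_0e^{h_k^0}$ in $L^2(P_0)$. As $n\lambda^4\to0$, we may draw the pilot records from these tilted densities. They do not involve $\zeta$ or $W$.

Let $n_k$ be the number of pilot records with label $k$. For $k\le L$, uniformly on $\|\theta_k\|\le p^{3/2}/\sqrt n$,
$$n_k\log E_0e^{h_k^0}=\frac{n_k}{2w^2}\Big(\sum_{i<j}A_{k,ij}^2+I\|\gamma_k\|^2\Big)+O(n\lambda^3).$$
On this ball, the posterior of $\theta_k$ is thus proportional to a Gaussian density, up to a factor $e^{o(1)}$. The Gaussian has independent coordinates, with variances
$$a_k=(n/v+n_k/w^2)^{-1}\ \text{for }A_k,\qquad a_k'=(n/v+n_kI/w^2)^{-1}\ \text{for }\gamma_k .$$

Both laws give the ball mass $1-o_p(1)$. For the posterior this follows from the prior mass of the ball. For the Gaussian, the mean has norm at most $C/n$ times the norm of the sum of $((x_ix_j)_{i<j},xs(y))$ over the $n_k$ records. Each summand has total variance $O(p^2)$ and, by Bessel's inequality, mean $O(\|\theta_k\|+\lambda^2)$. So the Gaussian mean is $O_p(p/\sqrt n)$, and so is its spread.

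At a further cost of $o(1)$, we may therefore assume that, given the pilot and all labels,
$$A_k=\hat A_k+G_k,\qquad\gamma_k=\hat\gamma_k+d_k,$$
where the $G_k$ and $d_k$ are independent centred Gaussians with these variances. Write $\hat A,G,\hat\gamma,d$ for the sums over $k$. With probability tending to one:

- the label frequencies inside and outside the pilot are $w_k+o(1)$;
- $\|\hat A\|+\|\hat\gamma\|\le C\sqrt{p/n}$, because this bound holds for $A,\gamma,G,d$.

Fix such a pilot and labels, and fix the shared randomness and the master's randomness. All bounds below are uniform in these choices.

*Step 4: the message of worker $L+1$.* Let $\pi(j\mid V)$ be its law and $F(V)=\sum_j\nabla\pi\nabla\pi^T/\pi$ its Fisher information. We claim that
$$\mathrm{tr}\,F(V)\le CNB\quad\text{for all }V.\tag{8}$$
The argument follows Barnes et al. (2020). Let $S$ be the score for $V$ of the worker's records, so that $\nabla\log\pi(j\mid V)=E(S\mid j)$. For a unit vector $e$, we have $E_0(e^T\mathbf c)^2=1$ and $|e^T\mathbf c|\le p^{3/2}$. Each summand of $e^TS$ is therefore centred, with $i$th absolute moment at most $i!\,C^ip^{3(i-2)/2}$ for $i\ge2$. Thus $E\exp(te^TS)\le\exp(CNt^2)$ for $|t|\le cp^{-3/2}$.

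Take $t=\sqrt{B/N}$ and $e$ parallel to $E(S\mid j)$. Jensen's inequality gives
$$\|E(S\mid j)\|\le\sqrt{N/B}\,\{\log(1/\pi(j\mid V))+CB\}.$$
There are $2^B$ messages, so $P(\log(1/\pi)>B+x)\le e^{-x}$. Squaring and averaging over $j$ proves (8).

*Step 5: the messages miss the cross products.* Give $\gamma$ to the master. The remaining target $b=\zeta-A\gamma$ satisfies $E\|b\|^4=O(r^4)$, and $\|b\|\le C_0r$ with probability tending to one, for a suitable $C_0$. Let $\hat b$ be the projection of $\hat\beta-\gamma$ on the ball of radius $C_0r$. Then
$$E\|\hat b-b\|^2\le E\min(\|\hat\beta-\beta_0\|^2,\,4C_0^2r^2)+o(r^2).\tag{9}$$
Put $z_k=d-d_k$. We prove that
$$E\langle G_kz_k,\hat b\rangle=o(r^2),\qquad k\le L.\tag{10}$$
Since $E\|G_kz_k\|^2=O(r^2)$, it is enough to show that, for each $x>0$, the event $\mathcal E=\{|\langle G_kz_k,\hat b\rangle|>xr^2\}$ has probability tending to zero.

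Given the parameters, the messages are independent. The law of $M_l$ depends only on $(\theta_l,\zeta)$ for $l\le L$, that of $M_{L+1}$ only on $V$, and that of $M_{L+2}$ only on $(\gamma,W)$. Let $W_0\sim N(0,\sigma^2\mathrm{Id})$ and a copy $G'$ of $G$ be independent of each other and of everything else. Define four laws by generating the messages from the following inputs.

| Law | $W$ | $V$ |
|---|---|---|
| $\Pi_0$ | $W_0$ | $W_0+T(A,\gamma)$ |
| $\Pi_1$ | $W_0-T(\hat A,\gamma)-T(G,\hat\gamma)$ | $W_0+T(G,d)$ |
| $\Pi_2$ | $W_0-T(\hat A,\gamma)-T(G,\hat\gamma)$ | $W_0+T(G',d)$ |
| $\Pi_3$ | $W_0-T(\hat A,\gamma)-T(G',d)$ | $W_0+T(G,\hat\gamma)$ |

The law of interest is $\Pi_0$. We work back from $\Pi_3$.

Under $\Pi_3$, let $\Xi$ consist of $(G_l)_{l\ne k}$, $G'$, $d_k$, $\zeta$, $W_0$, the residuals $d_l-E(d_l\mid z_k)$ for $l\ne k$, and independent uniform variables that generate the messages. Then $G_k$, $z_k$ and $\Xi$ are independent. The $2B$-bit pair $(M_k,M_{L+1})$ is a function of $(G_k,\Xi)$. The other messages and $\gamma$ are functions of $(z_k,\Xi)$. The entries of $G_k$ and $z_k$ have variances of order $1/n$, and $nr\asymp p$. Lemma 3 therefore gives $\Pi_3(\mathcal E)\le e^{-cp}$.

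The law $\Pi_3$ arises from $\Pi_2$ by shifting $W_0$ by $T(G,\hat\gamma)-T(G',d)$. By (7), this shift has norm at most $Cp^{3/2}/n\le\sigma$, except with probability $e^{-cp}$. For a shift $t$, the likelihood ratio has second moment $\exp(\|t\|^2/\sigma^2)$. The Cauchy–Schwarz inequality gives $\Pi_2(\mathcal E)\le e^{-cp}$, with a smaller $c$.

After $G'$ is integrated out, $\Pi_1$ and $\Pi_2$ differ only in the conditional law of $M_{L+1}$. Given $d$, the vector $T=T(G,d)$ is centred Gaussian. Its covariance $\Gamma_d$ satisfies
$$\|\Gamma_d\|\le C\|d\|^2/n,\qquad E\Gamma_d=3\Big(\sum_ka_k\Big)\Big(\sum_ka_k'\Big)\mathrm{Id}.$$
The Gaussian logarithmic Sobolev inequality states that, for positive smooth $g$ and $T\sim N(0,\Gamma)$,
$$E\{g\log(g/Eg)\}\le\tfrac12E\{\nabla g^T\Gamma\nabla g/g\}.$$
Apply it to each function $\pi(j\mid W_0+\cdot)$ and sum over $j$; Barnes and Özgür (2021) study related links between mutual and Fisher information. This gives
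$$\mathrm{KL}(\Pi_1\|\Pi_2)\le\tfrac12E\,\mathrm{tr}\{\Gamma_dF(W_0+T)\}.$$
By independence and (8), $E\,\mathrm{tr}\{\Gamma_dF(W_0)\}\le CNB/n^2$. A shift $t$ changes the law of $W_0$ by at most $\|t\|/\sigma$ in total variation. So replacing $W_0$ by $W_0+T$ adds at most
$$CNB\,E(\|\Gamma_d\|\,\|T\|)/\sigma=O(Bp^{-3/2}).$$
Hence $\mathrm{KL}(\Pi_1\|\Pi_2)=O(B/p)=o(p)$. By the data processing inequality,
$$\Pi_1(\mathcal E)\le\frac{\mathrm{KL}(\Pi_1\|\Pi_2)+\log2}{\log\{1/\Pi_2(\mathcal E)\}}\to0 .$$

Finally, $\Pi_1$ arises from $\Pi_0$ by a shift of $W_0$ with expected norm $O(p^{3/2}/n)=o(\sigma)$. Thus $\Pi_0(\mathcal E)\to0$, which proves (10).

*Step 6: the constant.* Put $\Psi=-\sum_kG_kz_k$. The matrices $G_k$ are independent and centred, with $EG_k^2=(p-1)a_k\mathrm{Id}$. Therefore
$$E\langle\Psi,b\rangle=E\|\Psi\|^2=p(p-1)\sum_{k\ne l}a_ka_l'=:Q .$$

For $\zeta$ we use the van Trees argument (Gill and Levit, 1995). Let $S_\zeta$ be the gradient in $\zeta$ of the log joint density of the parameters and records. Put $\mathcal I=E\|S_\zeta\|^2/p$ and $\rho=-S_\zeta/\mathcal I$. Integration by parts in $\zeta$, with the other variables fixed, gives
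$$E\langle\rho,b-\hat b\rangle=E\|\rho\|^2=p/\mathcal I,\qquad E\langle\rho,\Psi\rangle=0 .$$
The prior contributes $pN/v$ to $E\|S_\zeta\|^2$. A record with label $k\le L$ contributes the prior mean of
$$E_0\frac{\|\nabla_\zeta q_k\|^2}{q_k}\le\frac{pI}{(Lw)^2}+Cp\|q_k-1\|_{L^2(P_0)},$$
and other records contribute nothing. Hence
$$N/v\le\mathcal I\le N\{1/v+I/(1-2\alpha)+o(1)\}.$$

By (10), $E\langle\Psi+\rho,b-\hat b\rangle=Q+p/\mathcal I+o(r^2)$, while $E\|\Psi+\rho\|^2=Q+p/\mathcal I$. The Cauchy–Schwarz inequality now gives
$$\liminf_{N\to\infty}\frac{E\|\hat b-b\|^2}{r^2}\ge\frac1{1/v+I/(1-2\alpha)}+\frac{\tau L(L-1)}{(1/v+1/w)(1/v+I/w)} .$$
By (9), $I$ times the right side is a lower bound for $\liminf\mathcal R_N(\Lambda)$ whenever $\Lambda\ge4IC_0^2$. Let $\Lambda\to\infty$, then $v\to\infty$ and $\alpha\to0$. The bound tends to $1+\tau(1-1/L)$, which proves (a).

*Step 7: part (b).* The lower bound follows from (a) by letting $K_0\to\infty$.

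For the upper bound, the entries of the replies in Algorithm 1 lie in $[-N^3,N^3]$ with probability tending to one. Rounding them to multiples of $N^{-4}$ uses at most $8p\log_2N$ bits per worker. It changes $\bar U$ by $O(\sqrt pN^{-4})$ and, by Lemma 2, changes $\tilde\beta$ by $O^*(p^2N^{-4})$, which is negligible. Regular designs have $k_p\le p^2+2p$. Theorem 1(c) holds along every sequence of regular designs, coefficients and storage rules, so $\limsup\mathcal R_N(\Lambda)\le1+\tau$ for every $\Lambda$. □
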